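# On the Starting Point Condition for Homotopy-Smoothing Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ye proved that their hybrid Newton-smoothing method drives the residual $F$ of a monotone, strictly feasible complementarity problem to zero if $(1+\alpha)\|F(x^0)\|<\Gamma_0$. Here $\alpha$ is a parameter of the method and $\Gamma_0$ measures strict feasibility. We determine how far this condition can be relaxed, for symmetric densities with full support that satisfy their moment conditions. The factor $1+\alpha$ can be replaced by $1+\alpha/4$, and by no smaller number valid in all dimensions. For monotone linear complementarity problems, the condition can be dropped and feasibility alone suffices. This does not extend to two-sided bounds. For every continuous density in this class and every choice of parameters, we construct a monotone linear problem in three variables, only one of them with two finite bounds, on which the method diverges from an open set of starting points. One fixed linear program has the same effect for all parameters and for both the neural network and the Chen-Harker-Kanzow-Smale smoothing functions. Each of these two problems has a unique, nondegenerate solution.

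**Key words.** smoothing Newton method, variational inequalities, global convergence, level sets, counterexample.

**AMS subject classifications.** 65H10, 90C30, 90C33.

## 1 Introduction

Let $g:\Re^n\to\Re^n$ be continuously differentiable, and let $[l,u]$ be a box with $l<u$ whose bounds may be infinite. The problem VI$(l,u,g)$ asks for $x\in[l,u]$ with $(y-x)^Tg(x)\ge0$ for all $y\in[l,u]$. Its solutions are the zeros of

$$F(x)=x-\mathrm{mid}(l,u,x-g(x)). \tag{1.1}$$

For $[l,u]=\Re^n_+$ we obtain the nonlinear complementarity problem (NCP), with $F(x)=\min(x,g(x))$. It is called feasible if $F(x)\ge0$ for some $x$. An NCP with affine $g$ is a linear complementarity problem (LCP).

Chen, Qi and Sun [7] solved (1.1) by a damped Newton method based on the smooth approximations of Chen-Mangasarian [6] and Gabriel-Moré [10]. Chen and Ye [8] added a nonsmooth Newton step. The resulting hybrid method converges globally if its smoothed Jacobians are nonsingular and all level sets of $\|F\|$ are bounded.

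The level set assumption can fail under the usual hypotheses of interior-point methods, namely that $g$ is monotone and

$$\Gamma_0:=\sup_{x}\ \min_i F_i(x)>0 .$$

For such an NCP, Chen and Ye showed that the level sets below $\Gamma_0$ are bounded. They deduced convergence under the starting point condition [8, Corollary 3.1]

$$(1+\alpha)\|F(x^0)\|<\Gamma_0, \tag{1.2}$$

where $\alpha\in(0,1)$ is a parameter of the method.

Later work avoided restrictions of this kind by changing the method. The changes include sign-restricted neighborhoods of a path [2, 4, 11], a penalized residual [5], regularization [14] and projection steps [16]. A recent path-following smoothing method for conic programs even has polynomial complexity [9]. To our knowledge, it has not been decided whether the original method needs (1.2). An unbounded level set does not answer this question, since the iterates need not escape along it.

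In this paper we show that the answer depends on the type of problem.

* For monotone NCPs, the factor $1+\alpha$ in (1.2) can be lowered to $1+\alpha/4$. No smaller factor is valid in all dimensions, even for gradients of smooth convex functions (Theorems 3.1 and 4.1).
* For monotone LCPs, the residual tends to zero from every starting point whenever the problem is feasible. Neither an interior point nor a bounded solution set is needed (Theorem 3.2).
* For monotone linear problems on a box, one variable with two finite bounds can cause divergence from an open set of starting points (Theorem 5.1). For the standard densities with full support, a single linear program defeats every choice of parameters (Theorem 5.2).

One motivation in [8] was to treat a box directly, without adding slacks. Our results show that this choice has a price. After slacks are added, the same algorithm solves our linear examples from every starting point.

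Failures of damped Newton iterations are known in other settings. Powell [13] and Byrd, Marazzi and Nocedal [3] studied convergence to points with a singular Jacobian, and Wächter and Biegler [17] gave a nonconvex example for interior-point methods. In our examples $g$ is monotone and the smoothed Jacobians are nonsingular everywhere.

We borrow several ideas. Concavity of a smoothing function is used to control the sign of the residual in [2, 11]. Mascarenhas [12] and Bolte and Pauwels [1] construct functions around a prescribed orbit. Section 5 uses the familiar overshooting of Newton's method on a function such as $\arctan$; the difficulty there is to make the line search accept it forever.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones and $e_1$ for the first unit vector. Inequalities between vectors are componentwise.

## 2 Smoothing approximations

Throughout the paper, $\rho$ is a density with $\rho(s)=\rho(-s)$ and $\mathrm{supp}\,\rho=\Re$. It satisfies the two conditions of [8]:

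$$\kappa:=\int_{-\infty}^\infty|s|\rho(s)\,ds<\infty,\qquad \zeta^2:=\sup_{t\ge0}\ t\int_t^\infty s\rho(s)\,ds<\infty .$$

Put $z=x-g(x)$. For $\varepsilon>0$, the Gabriel-Moré approximation is

$$f_i(x,\varepsilon)=x_i-\int_{-\infty}^\infty \mathrm{mid}(l_i,u_i,z_i-\varepsilon s)\rho(s)\,ds .$$

Define

$$\rho_\varepsilon(t)=\frac{\rho(t/\varepsilon)}{\varepsilon},\qquad T_\varepsilon(t)=\int_t^\infty\rho_\varepsilon(s)\,ds,\qquad p_\varepsilon(t)=\int_t^\infty T_\varepsilon(s)\,ds .$$

By [8, Proposition 2.1], $|F_i(x)-f_i(x,\varepsilon)|\le\kappa\varepsilon$, and the Jacobian of $f$ in $x$ is

$$f'(x,\varepsilon)=I-D+Dg'(x),\qquad D=\mathrm{diag}\Big(\int_{z_i-u_i}^{z_i-l_i}\rho_\varepsilon(s)\,ds\Big).$$

Its limit $f^0(x)$ as $\varepsilon\downarrow0$ has the same form. There $D_{ii}$ equals $1$, $\frac12$ or $0$ according as $z_i$ is inside, at an end of, or outside $[l_i,u_i]$.

**Proposition 2.1** *The function $p_\varepsilon$ is positive, decreasing and convex, and $p_\varepsilon(0)=\kappa\varepsilon/2$. For $t>0$, $p_\varepsilon(t)$ increases with $\varepsilon$, and*

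$$T_\varepsilon(t)\le\zeta^2\varepsilon^2/t^2,\qquad p_\varepsilon(t)\le\zeta^2\varepsilon^2/t. \tag{2.1}$$

*(i) If $[l_i,u_i]=\Re_+$, then $D_{ii}=1-T_\varepsilon(z_i)$ and*

$$f_i=F_i-p_\varepsilon(|z_i|)=g_i-p_\varepsilon(z_i)=\int_{-\infty}^\infty\min(x_i,g_i+\varepsilon s)\rho(s)\,ds. \tag{2.2}$$

*(ii) If $[l_i,u_i]=[-a,a]$ and $|z_i|>a$, then*

$$0<D_{ii}\le T_\varepsilon(|z_i|-a),\qquad |F_i-f_i|\le2aT_\varepsilon(|z_i|-a). \tag{2.3}$$

*(iii) If $[l_i,u_i]=\Re$, then $f_i=F_i=g_i$.*

**Proof:** We have
$$p_\varepsilon(t)=\int\max(\varepsilon s-t,0)\rho(s)\,ds=\varepsilon p_1(t/\varepsilon),$$
which gives the stated properties of $p_\varepsilon$. For $t>0$, both $p_\varepsilon(t)$ and $tT_\varepsilon(t)$ are at most $\varepsilon\int_{t/\varepsilon}^\infty s\rho(s)\,ds$. This gives (2.1). Parts (i) and (iii) follow from the definition of $f$ and the symmetry of $\rho$. In (ii), the integrand defining $f_i$ differs from $\mathrm{mid}(-a,a,z_i)$ by at most $2a$, and only on a set of probability $T_\varepsilon(|z_i|-a)$. ∎

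Our convergence results hold for a class larger than the monotone maps. We call $g$ a $P_*$ *function* if there is $\gamma\ge1$ such that, for all $x$ and $y$,

$$\sum_i\min(\pi_i,0)+\gamma\sum_i\max(\pi_i,0)\ge0,\qquad \pi_i=(x_i-y_i)(g_i(x)-g_i(y)). \tag{2.4}$$

Monotonicity is the case $\gamma=1$. A $P_*$ function is a $P_0$ function, so for the NCP every $f'(x,\varepsilon)$ is nonsingular [8, Proposition 2.3].

The next proposition adapts the argument of [8, Proposition 2.4]. It compares residuals componentwise and lets the comparison point move.

**Proposition 2.2** *Consider an NCP with a $P_*$ function, and fix $\varepsilon,\delta>0$. Suppose that $r^k=f(x^k,\varepsilon)$ is bounded and that $F(y^k)\ge r^k+\delta e$ for some bounded sequence $\{y^k\}$. Then $\{x^k\}$ is bounded.*

**Proof:** Suppose not. Since $F(x^k)$ is bounded, $z^k=x^k-g(x^k)$ is unbounded. Pass to a subsequence on which each $|z_i^k|$ is bounded or tends to infinity, with the second case occurring at least once. Form the products $\pi_i$ of (2.4) for the pair $x^k,y^k$.

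In the first case $x_i^k$ and $g_i(x^k)$ are bounded, and so is $\pi_i$. In the second case the larger of these two numbers tends to $+\infty$. By (2.2), the smaller is $r_i^k+o(1)$, which is eventually below $\min(y_i^k,g_i(y^k))-\delta/2$. Hence $\pi_i\to-\infty$. This contradicts (2.4). ∎

## 3 Algorithm and convergence

We recall the method of [8], writing $\omega$ for its backtracking factor.

**Algorithm 3.1** *Choose $\omega,\alpha,\eta\in(0,1)$, $\sigma\in(0,\frac12(1-\alpha))$ and $x^0\in\Re^n$. Put $\nu=\alpha/(2\sqrt n\kappa)$, $\beta_0=\|F(x^0)\|$ and $\varepsilon_0=\nu\beta_0$. While $F(x^k)\ne0$, do the following.*

*1. If the system*
$$f^0(x^k)d=-F(x^k) \tag{3.1}$$
*is solvable, take a solution $\hat d^k$. If moreover $\|F(x^k+\hat d^k)\|\le\eta\beta_k$, put $x^{k+1}=x^k+\hat d^k$ and go to Step 3.*

*2. Compute $d^k$ from*
$$f'(x^k,\varepsilon_k)d=-F(x^k). \tag{3.2}$$
*Put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\omega,\omega^2,\dots\}$ with*
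$$\tfrac12\|f(x^k+\lambda d^k,\varepsilon_k)\|^2-\tfrac12\|f(x^k,\varepsilon_k)\|^2\le-\sigma\lambda\|F(x^k)\|^2. \tag{3.3}$$

*3. If $\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\varepsilon_k)\|\}$, make the update*
$$\beta_{k+1}=\|F(x^{k+1})\|,\qquad \varepsilon_{k+1}=\min\{\nu\beta_{k+1},\varepsilon_k/2\}.$$
*Otherwise keep both values.*

Step 1 spells out what happens when (3.1) has no solution, a case left implicit in [8]. Omitting Step 1 gives the Chen-Qi-Sun method, and all our theorems hold for that method too.

We say that a run *succeeds* if it terminates or $F(x^k)\to0$. It *diverges* if $\|x^k\|\to\infty$ and $\liminf\|F(x^k)\|>0$.

Since $\varepsilon_k\le\nu\beta_k$, we always have

$$\|F(x)-f(x,\varepsilon_k)\|\le\alpha\beta_k/2. \tag{3.4}$$

Consequently an update can occur only if $\|F(x^{k+1})\|\le\max(\eta,\frac12)\beta_k$.

The following lemma isolates the part of the analysis in [7, 8] that does not use level sets.

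**Lemma 3.1** *If every $f'(x,\varepsilon)$ is nonsingular, then Algorithm 3.1 is well defined. If a run does not succeed, there is $k_0$ such that, for all $k\ge k_0$, Step 2 is used, $\beta_k=\|F(x^{k_0})\|\le\beta_0$ and $\varepsilon_k=\varepsilon_{k_0}$. Moreover, $\sum_{k\ge k_0}\lambda_k<\infty$ and $\{x^k\}$ is unbounded.*

**Proof:** Step 3 and (3.4) give $\|F(x^k)-f(x^k,\varepsilon_k)\|\le\alpha\|F(x^k)\|$. The derivative of $\frac12\|f(\cdot,\varepsilon_k)\|^2$ along $d^k$ is therefore

$$-f(x^k,\varepsilon_k)^TF(x^k)\le-(1-\alpha)\|F(x^k)\|^2, \tag{3.5}$$

so the line search is finite.

Acceptance in Step 1 forces an update. Between updates $\|f(x^k,\varepsilon_k)\|$ thus decreases, and (3.4) gives $\|F(x^k)\|\le(1+\alpha)\beta_k$. Hence a run with infinitely many updates succeeds.

In an unsuccessful run, let $k_0$ be the last index at which $\beta$ is set. Then $\|F(x^k)\|>\eta\beta_{k_0}$ for $k\ge k_0$, and summing (3.3) gives $\sum\lambda_k<\infty$. If $\{x^k\}$ were bounded, $\{d^k\}$ would be bounded too. By (3.5) and uniform continuity of the gradient on bounded sets, $\lambda_k$ would then be bounded away from zero, a contradiction. ∎

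**Theorem 3.1** *Consider an NCP with a $P_*$ function. Algorithm 3.1 succeeds if*

$$(1+\alpha/4)\|F(x^0)\|<\Gamma_0. \tag{3.6}$$

**Proof:** Otherwise take $k_0$ from Lemma 3.1 and put $\varepsilon=\varepsilon_{k_0}$. By (2.2), for $k\ge k_0$,

$$\|f(x^k,\varepsilon)\|\le\|f(x^{k_0},\varepsilon)\|\le\beta_{k_0}+\sqrt n\,\kappa\varepsilon/2\le(1+\alpha/4)\beta_0 .$$

Choose $\hat x$ with $\min_iF_i(\hat x)>(1+\alpha/4)\beta_0$. Proposition 2.2 with $y^k=\hat x$ shows that $\{x^k\}$ is bounded. This contradicts Lemma 3.1. ∎

**Theorem 3.2** *Consider a feasible NCP with a $P_*$ function whose components are concave. Algorithm 3.1 succeeds from every starting point. If $g$ is affine, the distance from $x^k$ to the solution set tends to zero in every infinite run.*

**Proof:** Suppose that a run does not succeed. Take $k_0$ and $\varepsilon$ as above, and put $r^k=f(x^k,\varepsilon)$. By (2.2), the components of $F$ and $f(\cdot,\varepsilon)$ are concave, and $f<F$. Thus, for $k\ge k_0$,

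$$r^{k+1}\le r^k+\lambda_kf'(x^k,\varepsilon)d^k=r^k-\lambda_kF(x^k)\le(1-\lambda_k)r^k. \tag{3.7}$$

Since $\sum\lambda_k<\infty$, there is $k_1\ge k_0$ such that the products $\theta_k=\prod_{j=k_1}^{k-1}(1-\lambda_j)$ decrease to a limit $\theta>0$. By (3.7), $r^k\le\theta_kr^{k_1}$.

Choose $\delta>0$ with $F(x^{k_1})\ge r^{k_1}+\delta e$, and choose $\hat x$ with $F(\hat x)\ge0$. The points $y^k=\theta_kx^{k_1}+(1-\theta_k)\hat x$ are bounded and satisfy

$$F(y^k)\ge\theta_kF(x^{k_1})\ge r^k+\theta\delta e .$$

Proposition 2.2 again contradicts Lemma 3.1.

If $g$ is affine, then $F^{-1}$ is a polyhedral multifunction. By Robinson's theorem [15], there is a constant $L$ such that every $x$ with sufficiently small $\|F(x)\|$ lies within $L\|F(x)\|$ of a zero of $F$. This proves the last assertion. ∎

Any linear problem on a box can be turned into an LCP. Let $g(x)=Mx+q$, write the finite bounds as $Cx\ge h$, and substitute $x=Ex'$ with $E=(I,-I)$ and $x'\ge0$. The Karush-Kuhn-Tucker conditions form the LCP with data

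$$\begin{pmatrix}E^TME&-E^TC^T\\ CE&0\end{pmatrix},\qquad\begin{pmatrix}E^Tq\\-h\end{pmatrix}. \tag{3.8}$$

This LCP is monotone and solvable whenever the original problem is. Theorem 3.2 therefore gives the following result.

**Corollary 3.1** *If $g$ is affine and monotone and VI$(l,u,g)$ has a solution, then Algorithm 3.1 applied to (3.8) succeeds from every starting point.*

## 4 Nonlinear examples

We now show that Theorem 3.1 is sharp.

**Theorem 4.1** *Fix the density and the parameters of Algorithm 3.1.*

*(i) For every $\delta>0$, there is an NCP in $\Re^2$ with a unique, strictly complementary solution on which the algorithm diverges from a nonempty open set of points satisfying $\|F(x^0)\|<(1+\delta)\Gamma_0$.*

*(ii) For every $C<1+\alpha/4$, there are a dimension $n$, an NCP in $\Re^n$ and a point $x^0$ with $C\|F(x^0)\|<\Gamma_0$ from which the algorithm diverges.*

*In both cases $\Gamma_0>0$, and $g$ is the gradient of a $C^\infty$ convex function.*

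We use three elementary devices.

First, if $h^Tv>0$, then
$$A(h,v)=I-\frac{hh^T}{h^Th}+\frac{vv^T}{h^Tv}$$
is symmetric positive definite and maps $h$ to $v$.

Second, for symmetric positive definite $A$, the function
$$Q_A(h)=\max_{\|y\|\le1/8}\{y^Th-\tfrac12y^TA^{-1}y\}$$
is convex and satisfies $0\le Q_A(h)\le\|h\|/8$. It equals $\frac12h^TAh$ when $\|Ah\|\le1/8$.

Third, we *mollify* a convex function by convolving it with a smooth, even probability density supported in a ball of radius at most $1$. The result is convex and $C^\infty$. Its gradient at a point is unchanged if the original function is a polynomial of degree at most two on the corresponding ball about that point.

**Example 4.1** Choose an integer $J$ with $L=\omega^{-J}\ge3$. Let $S$ interchange the two coordinates of $\Re^2$, and put

$$\mu=\frac{1-\omega}{2L^2},\qquad t_j=L^{2j},\qquad\tau_j=L^{-j},\qquad\xi^*=(1,\mu),\qquad w=(1,-2/\mu),$$

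$$\Delta=L^2S\xi^*-\xi^*=\Big(-\frac{1+\omega}2,\ L^2-\mu\Big),\qquad A=A(\Delta,-e_1).$$

For $j\ge0$, define

$$\psi_j(x)=t_j\xi_1+\sqrt{t_j}\,\big(w^T\xi-1+Q_A(\xi-\xi^*)\big),\qquad\text{where }\xi=S^jx/t_j .$$

These convex functions satisfy

$$\psi_j(x)\le(S^jx)_1+\tau_j\big(w^TS^jx+\|x\|/8\big)-\frac1{2\tau_j}. \tag{4.1}$$

Hence

$$\Psi(x)=\max\Big\{(1-\mu)(x_1+x_2),\ \sup_{j\ge0}\psi_j(x)\Big\}$$

is finite and convex. Let $g$ be the gradient of a mollification of $\Psi$ with a sufficiently small radius.

By (4.1), the linear piece of $\Psi$ is the largest near the origin, and also near $(t,t)$ for large $t$. At these points $g=(1-\mu)e$. Therefore

$$\Gamma_0\ge1-\mu, \tag{4.2}$$

and the origin is a strictly complementary solution. Any solution $x\ge0$ satisfies $0\le x^T(g(x)-g(0))=-(1-\mu)e^Tx$, so the solution is unique.

Choose $b>0$ so small that $\|\xi-\xi^*\|\le2b$ implies

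$$\tfrac78<\xi_1<\frac{1+\omega}{2\omega},\qquad\xi_2>\frac\mu2,\qquad\xi_1>\max\{\xi_2,(1-\mu)(\xi_1+\xi_2)\},$$

$$\|\xi\|<2,\qquad|w^T\xi+1|<\tfrac14,\qquad w^TS\xi<-1,\qquad\|A(\xi-\xi^*)\|<\tfrac18 .$$

This is possible because all these inequalities hold at $\xi^*$. Define the balls

$$B_j=\{t_jS^j\xi:\ \|\xi-\xi^*\|\le b\}.$$

They lie inside the positive orthant, alternately near its two axes.

**Lemma 4.1** *The following holds for all large $j$. If $x^k\in B_j$ and $\beta_k\le2$, then $\|F(x^k)\|=1+O(\tau_j)$ and $x^{k+1}\in B_{j+1}$.*

**Proof:** Write $t=t_j$, $\tau=\tau_j$ and $x=tS^j\xi$. Since $\kappa\varepsilon_k\le1$, the estimates below are uniform in $\varepsilon_k$.

We first show that $\Psi(x)=\psi_j(x)$ when $\|\xi-\xi^*\|\le2b$. We have $\psi_j(x)\ge t\xi_1-\frac94\sqrt t$. If $i\ne j$ has the same parity as $j$, then (4.1) gives

$$\psi_i(x)\le t\xi_1-\tfrac12\sqrt t\,(L^{i-j}+L^{j-i})\le t\xi_1-\tfrac92\sqrt t .$$

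If $i$ has the other parity, (4.1) gives $\psi_i(x)\le t\xi_2$. This bound and the linear piece are both below $t\xi_1$ by a fixed positive multiple of $t$. This proves the claim.

Consequently, on $B_j$,

$$g(x)=S^j\big(e_1+\tau(w+A(\xi-\xi^*))\big),\qquad g'(x)=t^{-3/2}S^jAS^j. \tag{4.3}$$

Both components of $x-g(x)$ are at least $\mu t/2-O(1)$. By Proposition 2.1,

$$F=g,\qquad f^0=g',\qquad f=g+O(t^{-1}),\qquad f'=g'+O(t^{-2}). \tag{4.4}$$

Since $A\Delta=-e_1$, the solution $d$ of either (3.1) or (3.2) satisfies

$$x+\lambda d=tS^j\Big(\xi+\frac\lambda\tau\big(\Delta+O(\tau)\big)\Big). \tag{4.5}$$

For $\lambda\ge\tau/\omega$, this point has a component below $-ct$, with $c>0$ independent of $j$. Because $f(y,\varepsilon)\le F(y)\le y$ for every $y$, Step 1 is rejected, and so are all these step lengths in Step 2.

The next trial step is $\lambda=\tau=\omega^{Jj}$. By (4.5),

$$x+\tau d=t_{j+1}S^{j+1}\big(\xi^*+L^{-2}S(\xi-\xi^*)+O(\tau)\big)\in B_{j+1}.$$

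On $B_j$, (4.3) and (4.4) give

$$\tfrac12\|f\|^2=\tfrac12+\tau\big(1+(A(\xi-\xi^*))_1\big)+O(\tau^2).$$

The same formula holds on $B_{j+1}$ with $\tau/L$ in place of $\tau$. The step therefore decreases $\frac12\|f\|^2$ by at least

$$\tau\Big(\frac78-\frac9{8L}\Big)-O(\tau^2)\ge\frac\tau2-O(\tau^2).$$

Since $\sigma<\frac12$ and $\|F(x)\|=1+O(\tau)$, the step passes (3.3). ∎

**Proof of Theorem 4.1:** For (i), choose $L$ so large that $(1+\delta)(1-\mu)>1$, and start in the interior of $B_j$ with $j$ large. The assertion follows from (4.2) and Lemma 4.1.

For (ii), we add coordinates that start at the kink of the minimum function. There $\|f\|$ exceeds $\|F\|$ by almost the factor $1+\alpha/4$. The first iteration will use this excess to enter a ball $B_j$.

We may assume $C\ge1$. Choose $B$ with $(1+\alpha/4)^{-1}<B<1/C$. Then choose $N$, with $n=N+2$, so that

$$B':=B\Big(1+\frac\alpha4\sqrt{N/n}\Big)>1 .$$

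Choose $\delta\in(0,\frac18)$ and $L$ so that $\beta:=\sqrt{B^2+\delta^2}$ satisfies $C\beta<1-\mu$. Fix a power $\lambda<1$ of $\omega$ with

$$B'^2-2\sigma\lambda\beta^2>1. \tag{4.6}$$

Let $j$ be large and even, and put $t=t_j$ and $a=B/\sqrt N$. In $\Re^2\times\Re^N$, define

$$x^0=(t/8,\ t/8,\ -ae),\qquad g^0=(-\delta,\ 0,\ -ae),\qquad x^1=(t,\ \mu t,\ 0).$$

We will arrange that $g(x^0)=g^0$. Then $F(x^0)=g^0$ and $\varepsilon_0=\nu\beta$. The last $N$ components of $f(x^0,\varepsilon_0)$ equal $-a-\alpha\beta/(4\sqrt n)$, so

$$\|f(x^0,\varepsilon_0)\|\ge B'. \tag{4.7}$$

The matrix $D$ at $x^0$ is $\mathrm{diag}(1-O(t^{-2}),1-O(t^{-2}),\frac12,\dots,\frac12)$. Put

$$h=x^1-x^0,\qquad v=-D^{-1}\big(\lambda g^0+(I-D)h\big),\qquad\Sigma=\mathrm{diag}(\sqrt t,\sqrt t,1,\dots,1).$$

As $j\to\infty$,

$$\bar h:=t^{-1/2}\Sigma^{-1}h\to(\tfrac78,\ \mu-\tfrac18,\ 0),\qquad\bar v:=t^{-1/2}\Sigma v\to(\lambda\delta,\ 0,\ 0).$$

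The limits have a positive inner product. Hence $\bar A=A(\bar h,\bar v)$ is defined for large $j$ and has a positive definite limit. The matrix $A_0=\Sigma^{-1}\bar A\Sigma^{-1}$ satisfies $A_0h=v$.

For $x=(x',x'')\in\Re^2\times\Re^N$, define

$$\tilde\Psi(x)=\max\big\{\Psi(x')+\sqrt t\,e^Tx'',\ \ t/2+(g^0)^Tx+Q_{A_0}(x-x^0)\big\}.$$

At $x^0$ the first piece is at most $t/4$ and the second exceeds $31t/64$. Within distance $1$ of $B_i\times\{0\}$, for $i\ge j$, the first piece is at least $\frac78t_i-O(\sqrt{t_i})$ and the second is at most $\frac{25}{32}t_i+O(1)$. The first piece is also the larger near $(s,s,e)$ for large $s$.

Let $g$ now be the gradient of a mollification of $\tilde\Psi$ with a sufficiently small radius. Then

$$g(x^0)=g^0,\qquad g'(x^0)=A_0,\qquad\Gamma_0\ge1-\mu>C\|F(x^0)\| .$$

On $B_i\times\{0\}$, the first two components of $g$ are given by (4.3) with index $i$, and the others equal $\sqrt t$.

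Consider the first iteration. The definition of $v$ gives $d^0=h/\lambda$. In the unknown $\bar d=t^{-1/2}\Sigma^{-1}d$, system (3.2) reads

$$\big(\Sigma(D^{-1}-I)\Sigma+\bar A\big)\bar d=-t^{-1/2}\Sigma D^{-1}g^0 .$$

System (3.1) has the same form with $D_{11}=D_{22}=1$. The two systems have the same nonsingular limit, so $\hat d^0_2=d^0_2+o(t)$.

Since $\frac18+(\mu-\frac18)/\omega<0$, the trial point of Step 1 has a second component below $-ct$ for a fixed $c>0$. The same holds for every trial step of length at least $\lambda/\omega$. All these points are rejected. The step $\lambda$ leads to $x^1$, where $\|f(x^1,\varepsilon_0)\|=1+o(1)$. It is accepted by (4.6) and (4.7).

On $B_i\times\{0\}$ the Jacobian is block diagonal and the last $N$ components of $F$ vanish. Both Newton directions therefore leave $x''=0$ unchanged. For a fixed $\varepsilon$, the last $N$ components of $f$ take the same values on all these sets. Thus the proof of Lemma 4.1 applies to every later iteration, and the run diverges. ∎

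**Remark 4.1** Example 4.1 also defeats the unsafeguarded damped Newton method for the Fischer-Burmeister residual $\Phi_i=x_i+g_i-(x_i^2+g_i^2)^{1/2}$, with $\Phi$ replacing both $F$ and $f$ in Step 2. Indeed, $\Phi(x)\le x$ everywhere, while $\Phi=g+O(t_j^{-1})$ and $\Phi'=g'+O(t_j^{-2})$ on $B_j$. The proof of Lemma 4.1 needs only these properties of the residual.

## 5 Examples with lower and upper bounds

A variable with two finite bounds destroys the concavity used in (3.7). We show that the conclusion of Theorem 3.2 is lost as well. A solution $x^*$ is called *nondegenerate* if no component of $x^*-g(x^*)$ equals a bound and $F'(x^*)$ is nonsingular.

**Example 5.1** For $m\in(0,1)$ and $q>0$, let

$$x=(v,y,s),\qquad[l,u]=[-1,1]\times\Re\times\Re_+,\qquad g(x)=(-y,\ v,\ ms-q).$$

The map $g$ is monotone. The unique solution $(0,0,q/m)$ is nondegenerate, and
$$\det f'=D_{11}(1-D_{33}+mD_{33})>0$$
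everywhere.

**Theorem 5.1** *Suppose that $\rho$ is continuous. For every choice of the parameters of Algorithm 3.1, there are $m$ and $q$ such that the algorithm diverges on Example 5.1 from a nonempty open subset of $\Re^3$.*

In the proof, $y$ oscillates with growing amplitude and contributes almost no decrease to (3.3). The variable $s$ must supply the decrease, and it stalls where it can no longer do so.

**Proof:** Suppose that $|v+y|>1$, and let $\vartheta=\mathrm{sign}(v+y)$. System (3.1) requires both $d_v=\vartheta-v$ and $d_v=-v$, so it has no solution. System (3.2) gives

$$d_v=-v,\qquad d_y=v-\vartheta/D_{11}. \tag{5.1}$$

For the third component, put

$$G=q-ms,\qquad z=s+G,\qquad N=-f_3=G+p_\varepsilon(z),\qquad\varphi=m+(1-m)T_\varepsilon(z).$$

The derivatives of $N$ in $s$ are $N'=-\varphi$ and $N''=(1-m)^2\rho_\varepsilon(z)$. When $G,z>0$, we have $F_3=-G$ and $d_s=G/\varphi$. In this case define

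$$E(s,\varepsilon)=GN-\sigma(1+G^2),$$

$$\chi(\lambda)=\tfrac12N(s+\lambda d_s)^2-\tfrac12N(s)^2+\sigma\lambda(1+G(s)^2).$$

For $v=0$ and $|y|>1$, test (3.3) says that $\chi(\lambda)$ plus the change in $\frac12f_1^2$ is nonpositive.

By convexity, $N(s+\lambda d_s)\ge N(s)-\lambda G(s)>0$ on $[0,1]$. Hence $\chi$ is convex there. Direct calculation, using $m\le\varphi$ and $G<N$, gives

$$\chi'(0)=-E,\qquad\chi''(0)=G^2(1+NN''/\varphi^2),\qquad0<-\frac{\partial E}{\partial s}\,d_s\le2GN. \tag{5.2}$$

*Choice of the data.* For $t>0$, let $G_t\in(0,1)$ be a root of

$$G\big(G+\nu\sqrt{1+G^2}\,p_1(t)\big)=\sigma(1+G^2).$$

A root exists by the intermediate value theorem, and $G_t\to\sqrt{\sigma/(1-\sigma)}$ as $t\to\infty$. Put

$$\varepsilon_*=\nu\sqrt{1+G_t^2},\qquad m=T_1(t),\qquad s_*=\varepsilon_*t-G_t,\qquad q=ms_*+G_t .$$

At $(s_*,\varepsilon_*)$ we have $G=G_t$, $z=\varepsilon_*t$, $E=0$ and $\varphi\le2m$. The value $c$ of $\chi''(0)$ at this point satisfies

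$$c\ge\frac{G_t^3}{16\varepsilon_*}\,\frac{\rho(t)}{T_1(t)^2}.$$

The function $\rho/T_1^2=(1/T_1)'$ is unbounded as $t\to\infty$, because $1/T_1(t)\ge t^2/\zeta^2$. Also, $GN$ stays bounded and $ms_*\to0$. We can therefore fix $t$ so that $c>32GN$, $0<q\le2$, and $s_*$ exceeds any prescribed constant.

*Divergence in the plane $v=0$.* By continuity and (5.2), there are a neighborhood of $(s_*,\varepsilon_*)$ and a number $\bar\lambda\in(0,1)$ with the following properties. For $(s,\varepsilon)$ and $(s',\varepsilon)$ in the neighborhood, $G$ and $z$ are positive, $\partial E/\partial s$ is bounded away from zero, and

$$\frac c2\le\chi''\le2c\ \text{ on }[0,\bar\lambda],\qquad0<-\frac{\partial E}{\partial s}(s',\varepsilon)\,d_s(s,\varepsilon)\le\frac c{16}. \tag{5.3}$$

We shrink the neighborhood so that $G<1$ on it and the ratio of any two values of $\sqrt{1+G^2}$ exceeds $\max(\eta,\frac12)$.

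Consider an iterate with $v=0$, with $(s,\varepsilon)$ close to $(s_*,\varepsilon_*)$, and with

$$E>0,\qquad E|y|\ge R, \tag{5.4}$$

where $R$ is a large constant. Since $E$ is small, (5.3) and convexity give

$$\chi(\lambda)\le-\frac{\omega E^2}{4c}\ \text{ on }\Big[\frac{\omega E}{2c},\frac E{2c}\Big],\qquad\chi(\lambda)\ge\frac{8E^2}c\ \text{ on }\Big[\frac{8E}c,1\Big].$$

By (2.1) and (2.3), $D_{11}=O(y^{-2})$. For large $R$, (5.1) therefore gives $|y+\lambda d_y|\ge2|y|$ whenever $\lambda\ge\omega E/(2c)$. For these $\lambda$, (2.3) shows that $\frac12f_1^2$ changes by only $O(y^{-2})=O(E^2/R^2)$. The first interval above contains a power of $\omega$, so the accepted step satisfies

$$\frac{\omega E}{2c}\le\lambda_k<\frac{8E}c .$$

By (5.3), the new value of $E$ lies in $[E/2,E)$. Since $|y|$ at least doubles, (5.4) is preserved.

Now start from $(0,y^0,s^0)$ with $s^0$ slightly below $s_*$. Then $\varepsilon_0$ is slightly above $\varepsilon_*$, so $E(s^0,\varepsilon_0)$ is small and positive. For large $|y^0|$, (5.4) holds. By induction, $s^k$ increases but stays below the nearby zero of $E(\cdot,\varepsilon_0)$, and so remains in the neighborhood. By the ratio condition, no update occurs. Thus $|y^k|\to\infty$ and $\|F(x^k)\|>1$.

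We obtain a compact interval $K\subset(s_*/2,s_*)$ with nonempty interior and a number $Y$ such that the algorithm diverges from $(0,y,s)$ whenever $s\in K$ and $|y|\ge Y$.

*An open set in $\Re^3$.* Start from $(v,y,-a)$ with $|v|<1$, $a\ge s_*/2$ and $y$ large and positive. Since $s_*$ is large and $q\le2$, we have $z<0$ and $F=(v-1,v,-a)$. Hence $a\le\beta_0\le a+3$, and $\varepsilon_0$ does not depend on $y$.

The full step in Step 2 gives

$$v^1=0,\qquad s^1=a(1/\varphi-1),\qquad\text{with }\tfrac12<\varphi<1 .$$

Take $v=0$ for the moment. At $a=s_*/2$ we have $s^1<s_*/2$. As $a\to\infty$,
$$\varphi\to m+(1-m)T_1(-(1-m)/\nu)<1,$$
so $s^1\to\infty$. By continuity, $s^1\in K$ on a nonempty bounded open set of pairs $(v,a)$. For these pairs and all large $y$, (5.1) gives $|y^1|\ge Y$.

It remains to check that the full step is accepted. We have $\|f(x^0,\varepsilon_0)\|\ge a$ and $\|F(x^1)\|\le2$. By (3.4), test (3.3) holds if

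$$(2+\alpha\beta_0/2)^2\le a^2-2\sigma\beta_0^2 .$$

This is true for large $s_*$, because $\alpha^2/4+2\sigma<1$. For large $s_*$ we also have $2\le\min(\eta,\frac12)\beta_0$. Step 3 then sets $\beta_1=\|F(x^1)\|$ and $\varepsilon_1=\nu\beta_1$. The run continues exactly as if it had started at $x^1$, and so it diverges. ∎

The data of Example 5.1 depend on the parameters. Our last example does not.

**Example 5.2** Consider the linear program

$$\min\ v_1\quad\text{s.t.}\quad7v_1+7v_2+6v_3=0,\quad100(v_1-v_2)\ge1300,\quad|v_1|,|v_2|\le7,\quad|v_3|\le6 .$$

Put $a=(7,7,6)$, $b=(100,-100,0)$ and $x=(v,y,s)\in\Re^5$. The optimality conditions form VI$(l,u,g)$ with

$$[l,u]=[-a,a]\times\Re\times\Re_+,\qquad g(x)=(e_1-ay-bs,\ \ a^Tv,\ \ b^Tv-1300).$$

The point $v=(6.75,-6.75,0)$ satisfies the equation and all inequalities strictly. The unique solution is $v=(6,-7,\frac76)$, $y=0$, $s=\frac1{100}$, and it is nondegenerate.

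Every $f'(x,\varepsilon)$ is nonsingular. Indeed, $g'$ is skew-symmetric, so $f'd=0$ implies $\sum_i(D_{ii}^{-1}-1)d_i^2=0$. This gives $d_v=0$ and $d_s=0$, and then $ad_y=0$.

We assume that $\rho$ is nonincreasing on $\Re_+$ and that, for some constant $C$,

$$t\rho(t)T_1(2t)\le C\,T_1(t)^2\qquad(t>0). \tag{5.5}$$

The Chen-Harker-Kanzow-Smale density $2(t^2+4)^{-3/2}$ qualifies, since $t\rho(t)/T_1(t)$ is bounded. So does every log-concave density in our class, including the neural network and Gaussian densities. For these, $H=\rho/T_1$ is nondecreasing. Hence $T_1(2t)\le T_1(t)\exp(-tH(t))$, which gives (5.5) with $C=1$.

**Theorem 5.2** *Suppose that $\rho$ is nonincreasing on $\Re_+$ and satisfies (5.5). For every choice of parameters, Algorithm 3.1 diverges on Example 5.2 from $(0,0,0,R^2,R)$ for all large $R$. It also diverges from a nonempty open subset of $\Re^5$.*

**Proof:** Put $G(v)=1300-b^Tv$ and

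$$V=\{v:\ a^Tv=0,\ \|v\|\le20,\ |v_1-v_2|\le12\}.$$

This set is convex, and $100\le G\le2500$ on it. Fix $B\ge20$ and $\bar\varepsilon>0$, and consider states with

$$\|v\|\le B,\qquad G(v)>0,\qquad s\ge R,\qquad|y|\ge Rs,\qquad\varepsilon\le\bar\varepsilon. \tag{5.6}$$

All constants below are independent of $R$, which is taken large. Write $G=G(v)$, $z=s+G$, $\vartheta=\mathrm{sign}\,y$ and $T=T_\varepsilon$.

*The direction.* For $i\le3$ we have $x_i-g_i(x)=a_iy(1+O(1/R))$. Thus

$$F(x)=(v-\vartheta a,\ a^Tv,\ -G).$$

System (3.1) requires $v+d_v=\vartheta a$ and $a^T(v+d_v)=0$, so it has no solution.

Let $W=\mathrm{diag}(w_1,w_2,w_3)$ be the leading block of $D$. Each $w_i$ is the integral of $\rho_\varepsilon$ over an interval of length $2a_i$ to the right of $2|y|$. The third interval lies to the left of the other two. Since $\rho_\varepsilon(2|y|)\le T(|y|)/|y|$ and $|y|\ge2z$, we obtain

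$$w_3\ge\tfrac67\max(w_1,w_2),\qquad w_i\le\frac{14\,T(2z)}{|y|},\qquad|F_i-f_i|\le14\,T(2z)\quad(i\le3). \tag{5.7}$$

Put $\hat v=v+d_v$, $\hat G=G(\hat v)$ and $r=W(d_v+bd_s)$. System (3.2) becomes

$$\hat v=\vartheta a+Wa\,d_y+r,\qquad a^T\hat v=0,\qquad T(z)d_s=T(z)G+(1-T(z))\hat G. \tag{5.8}$$

Let $\pi=Wa/(a^TWa)$. Since $a^Ta=134$, elimination of $d_y$ gives

$$d_y=-\frac{134\vartheta+a^Tr}{a^TWa},\qquad\hat v=\vartheta(a-134\pi)+(I-\pi a^T)r .$$

We have $\pi\ge0$ and $a^T\pi=1$, so $\|\pi\|\le\frac16$. By (5.7), $\pi_1,\pi_2\le49/559$. Therefore

$$\|a-134\pi\|^2=134^2\|\pi\|^2-134<365,\qquad134\,|\pi_1-\pi_2|<11.75 .$$

By (5.7) and (5.8), $\|r\|=O((1+\|\hat v\|)/|y|)$. It follows that $\hat v=O(1)$ and $r=O(1/|y|)$. For large $R$ and some $c>0$, we conclude that

$$\hat v\in V,\qquad0<d_s=O(1/T(z)),\qquad|d_y|\ge c|y|/T(2z). \tag{5.9}$$

*Sufficiently long steps preserve (5.6).* Choose $c_1>0$ with $2500^2Cc_1\le25$, and put $\bar\lambda=c_1zT(2z)$. By (2.1), $\bar\lambda\le\frac14$ for large $R$.

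Let $\lambda\in[\omega\bar\lambda,1]$, and mark values at $x+\lambda d$ by a superscript $+$. The number $\Lambda=\lambda/T(2z)$ is at least $\omega c_1s$. By (5.9),

$$s\le s^+=O(\Lambda),\qquad|y^+|\ge(c\Lambda-1)|y|\ge\tfrac12c\Lambda|y| .$$

Since $|y|\ge R^2$, it follows that $|y^+|\ge2|y|$ and $|y^+|\ge Rs^+$. Also $v^+=(1-\lambda)v+\lambda\hat v$. Thus (5.6) is preserved, and $v^+\in V$ if $v\in V$ or $\lambda=1$.

*The line search takes such a step.* Suppose that $v\in V$. It suffices to show that every $\lambda\in[\omega\bar\lambda,\bar\lambda]$ passes (3.3).

Put $N=-f_5=G+p_\varepsilon(z)$. By (5.8), $z^+-z=\lambda\hat G/T(z)>0$. Condition (5.5) is invariant under scaling and $\rho_\varepsilon$ is nonincreasing, so

$$N^+-N\le-\lambda G+\frac{\lambda^2\hat G^2\rho_\varepsilon(z)}{T(z)^2}\le-\lambda G+\lambda c_1C\hat G^2\le-\tfrac34\lambda G .$$

Since $N^+>0$, $N\ge G$ and $\lambda\le\frac14$, the term $\frac12N^2$ decreases by at least $\frac23\lambda G^2$.

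At both points $f_4=0$. By (5.7), the first three components contribute $\frac12\|v\|^2+67+O(T(2z))$ to $\frac12\|f\|^2$ before the step. The same formula holds with $v^+$ after it. We have
$$\|v^+\|^2\le\|v\|^2+400\lambda,\qquad T(2z)=O(\lambda/R).$$
Hence the left side of (3.3) is at most

$$-\lambda\big(\tfrac23G^2-201\big)\le-\tfrac12\lambda(G^2+534)\le-\sigma\lambda\|F(x)\|^2 .$$

By induction, a run that satisfies (5.6) with $v\in V$ does so forever. Then $|y^k|\to\infty$ and $100\le\|F(x^k)\|<2501$. Taking $B=20$ and $\bar\varepsilon=2501\nu$ proves the first assertion.

*An open set.* Choose $h\ge10$ with $(1-2\sigma)(200h)^2>2501^2$. Start anywhere in the open set

$$\|v-(-h,h,0)\|<1,\qquad s>R,\qquad|y|>Rs .$$

Here $\|F(x^0)\|$ is at least $200h$ and is bounded independently of $R$. So (5.6) holds with suitable $B$ and $\bar\varepsilon$. The full step leads to a state that satisfies (5.6) with $v\in V$, where $\|F\|<2501$. At both points, $F-f\to0$ uniformly as $R\to\infty$. The full step therefore passes (3.3) for large $R$, and the run diverges. ∎

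**Remark 5.1** By Corollary 3.1, the algorithm succeeds from every starting point on the LCP forms of Examples 5.1 and 5.2. The divergence is thus caused by the direct treatment of the box. It does not conflict with [8, Theorem 3.1], since $\|F\|$ has unbounded level sets in both examples.

**Remark 5.2** The open sets in this paper are sets of starting points. We do not claim that divergence persists under arbitrary perturbations of the data. The examples concern the line search (3.3) in exact arithmetic, and they make no assertion about methods with further safeguards.
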